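# Hellinger Distance and the Optimal Error in Estimating a Density and Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two models, each consisting of independent observations or of a signal in Gaussian white noise, depend affinely on a parameter ranging over a convex set. For every bounded affine function with values in a Hilbert space, such as the $p$th derivative of a density, the ratio of their minimax mean square errors is at most an absolute constant times $\sup\,(1+nd_{\mathcal Q}^2)/(1+nd_{\mathcal P}^2)$, where $d_{\mathcal P}$ and $d_{\mathcal Q}$ are the Hellinger distances of the models. This bound is attained on a segment, up to an absolute constant. No condition on smoothness, support, entropy or likelihood ratios is needed. For densities bounded above and below, every risk function passes from density estimation to white noise and back, at the cost of a factor 2 and a constant change of noise level. For convex classes compact in the uniform metric of $\log f$, the asymptotic minimax constant is that of the hardest local white noise problem. Errors in $L_q$, $q<\infty$, are compared under a stronger hypothesis.

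*Key words and phrases:* density estimate, derivatives, minimax risk, Hellinger distance, white noise, Hermite series.

## 1. Introduction

Rates for estimating a density and its derivatives are usually found one estimate and one class at a time. Greblicki and Pawlak [7] showed that a Hermite series estimate of $f^{(p)}$ has mean integrated square error $O(n^{-2(r-p)/(2r+1)})$ when $(x-d/dx)^rf\in L_2$ and a moment exists. Comte, Duval and Sacko [3] proved a matching lower bound. We ask which features of such a problem determine the best possible error.

For convex classes the answer is known in two cases.

- For a real affine functional, the risk is governed by a modulus of continuity in Hellinger distance, evaluated at $n^{-1/2}$. This is due to Donoho and Liu [5]; Juditsky and Nemirovski [8] and Polyanskiy and Wu [18] obtained absolute constants.
- When the loss is itself comparable to Hellinger distance, the risk is given, under further conditions, by an entropy equation. See Le Cam [10], Birgé [1], Yang and Barron [20], and Shrotriya and Neykov [19].

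The integrated square error of a derivative belongs to neither case. Nor, in general, does that of a density on the whole line.

We prove that, for every convex class and every bounded affine parameter in a Hilbert space, Hellinger distances determine the minimax risk up to a constant. They need only be known up to a constant factor and an additive error $n^{-1/2}$. The result is a comparison theorem and does not give a closed formula for the risk; Remark 2 shows that local entropy does not give one in this generality. We then reduce density problems to Gaussian ones, without the smoothness required by Nussbaum's [16] equivalence theorem. The good estimates are shown to exist, but are not computed.

Let $\Theta$ be a convex subset of a vector space. A *model* is of one of two kinds.

In a *sampling model*, $\theta\mapsto f_\theta$ is an affine map into the probability densities with respect to a $\sigma$-finite measure. Data of size $n$ are $n$ independent observations from $f_\theta$, and
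$$d^2(\theta,\theta')=\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2 .$$

In a *white noise model*, $\theta\mapsto f_\theta$ is an affine map into a separable Hilbert space with norm $|\cdot|$. Data of size $t>0$ are $f_\theta+t^{-1/2}W$, where $W$ is standard Gaussian white noise, and
$$d(\theta,\theta')=\tfrac12|f_\theta-f_{\theta'}|.$$
The squared Hellinger distance between the laws of these data is asymptotic to $td^2$ as $t\to0$.

Let $T$ be a bounded map of $\Theta$ into a separable Hilbert space. For a model $\mathcal P$, put
$$R_n(\mathcal P)=\inf_{\hat T}\sup_\theta E_\theta\|\hat T-T_\theta\|^2,$$
where $\hat T$ uses data of size $n$. If $\Theta$ is a class of densities and $T_f=f^{(p)}\in L_2$, this is the minimax mean integrated square error. The letter $C$ denotes absolute constants.

## II. Bayes Risks

The first lemma is a standard form of the minimax theorem.

**LEMMA 1.** *Let the data have densities $p_\theta$ with respect to a $\sigma$-finite measure, where $\theta$ ranges over any set. Let $T$ be bounded, with values in a separable reflexive Banach space, and let the loss be $\|\cdot\|^q$, $q\ge1$. If the Bayes risk of every finitely supported prior $\pi$ is at most $\sum\pi_\theta r(\theta)$, then some estimate has risk at most $r(\theta)$ at every $\theta$.*

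*Proof.* Take the dominating measure $\lambda$ to be a probability, and let $\|T\|\le M$. Randomization is removed by Jensen's inequality, and values of norm exceeding $2M$ may be replaced by zero. The estimates bounded by $2M$ form a weakly compact convex subset of the vector-valued space $L_2(\lambda)$. On this set each risk is convex and continuous, hence weakly lower semicontinuous. The minimax theorem gives an estimate satisfying any finite number of the required inequalities. Compactness gives one satisfying all of them. ∎

Fix a finite set $S\subset\Theta$. For $v\in R^S$ write $p_v=\sum v_\theta p_\theta$ and $f_v=\sum v_\theta f_\theta$, and for $B\subset S$ write $v(B)=\sum_{\theta\in B}v_\theta$. An experiment $\mathcal E$ with densities $p_\theta$ acts on continuous, positively homogeneous functions on $[0,\infty)^S$ by
$$\mathcal E\Psi(w)=\int\Psi\big((w_\theta p_\theta(x))_{\theta\in S}\big)\,d\lambda(x).$$
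These operators are positive and fix the function $w\mapsto w(S)$. Performing two experiments independently corresponds to composing their operators, which commute by Fubini's theorem.

**LEMMA 2.** *If $\mathcal E\Psi(w)\le\mathcal E'\Psi(w)+\eta\,w(S)$ for all $w$, then $\mathcal E^m\Psi(w)\le\mathcal E'^m\Psi(w)+m\eta\,w(S)$.*

*Proof.* Use $\mathcal E^m-\mathcal E'^m=\sum_{j=0}^{m-1}\mathcal E^j\mathcal E'^{\,m-1-j}(\mathcal E-\mathcal E')$. ∎

This is Lindeberg's method of exchanging one observation at a time. We apply it to the two functions
$$H_B(w)=\sqrt{w(B)\,w(S\setminus B)},\qquad V(w)=\min_y\sum_\theta w_\theta\|T_\theta-y\|^2 .$$

Let $w$ be a probability vector, so that $\mathcal EV(w)$ is the Bayes risk of the prior $w$. When $H_B(w)>0$, let $a$ and $b$ be $w$ conditioned on $B$ and on $S\setminus B$, and let $\theta_a,\theta_b\in\Theta$ be their barycentres. Let $\bar T=\sum w_\theta T_\theta$, let $(e_i)$ be an orthonormal basis of the span of $T(S)$, and put $v_i(\theta)=w_\theta\langle T_\theta-\bar T,e_i\rangle$. Then
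$$\mathcal EH_B(w)=H_B(w)\int\sqrt{p_ap_b},\qquad \mathcal EV(w)=V(w)-\sum_i\int\frac{p_{v_i}^2}{p_w}. \tag{1}$$
The second identity is the decomposition of the prior variance.

For a sampling model, let $\mathcal P_t$ be the experiment with $N_t$ observations, where $N_t$ is Poisson with mean $t$. For a white noise model, let $\mathcal P_t$ be the experiment of size $t$. In both cases $\mathcal P_s\mathcal P_t=\mathcal P_{s+t}$, by sufficiency. Put $I_w(v)=\int f_v^2/f_w$ in a sampling model, and $I_w(v)=|f_v|^2$ in a white noise model.

**LEMMA 3.** *As $\delta\to0$, uniformly in probability vectors $w$ on $S$,*
$$\mathcal P_\delta H_B(w)=H_B(w)\big(1-\tfrac{\delta}{2}\,d^2(\theta_a,\theta_b)\big)+O(\delta^{3/2}), \tag{2}$$
$$\mathcal P_\delta V(w)=V(w)-\delta\sum_iI_w(v_i)+O(\delta^{3/2}). \tag{3}$$

*Proof.* In a sampling model there is one observation with probability $\delta+O(\delta^2)$, and more than one with probability $O(\delta^2)$. Apply (1).

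In white noise the likelihoods are $L_\theta=\exp(\sqrt\delta\,W(f_\theta)-\delta|f_\theta|^2/2)$. Uniformly for bounded $v$, and in every moment,
$$L_v=v(S)+\sqrt\delta\,W(f_v)+O(\delta).$$
For a probability vector $w$, the variable $L_w\ge\min_\theta L_\theta$ has bounded negative moments. Hence
$$E\frac{L_{a-b}^2}{(\sqrt{L_a}+\sqrt{L_b})^2}=\frac\delta4|f_{a-b}|^2+O(\delta^{3/2}),\qquad E\frac{L_{v_i}^2}{L_w}=\delta|f_{v_i}|^2+O(\delta^{3/2}),$$
and (1) applies again. ∎

Let $\tilde R_t$ be the minimax risk in $\mathcal P_t$. It is nonincreasing in $t$.

**LEMMA 4.** *If $T$ is affine, then for all positive integers $k$ and $n$,*
$$\tilde R_t\le k\tilde R_{kt},\qquad \tfrac12R_n\le\tilde R_n\le3R_n . \tag{4}$$
*In a sampling model, for any loss $\|\cdot\|^q$ and any positive integer $m$,*
$$\tfrac12R_n\le\tilde R_n\le(1-e^{-n/m})^{-q}R_m . \tag{5}$$

*Proof.* Draw $\theta_1,\dots,\theta_k$ independently from a finitely supported prior whose Bayes risk in $\mathcal P_t$ is $\beta$. Perform $\mathcal P_t$ independently at each of them, and let $\bar\theta$ be their average. Given all the data, the $\theta_j$ remain independent, so the Bayes risk for $T_{\bar\theta}$ is $\beta/k$. Pooling the Poisson samples, or averaging the white noise observations, produces the data of $\mathcal P_{kt}$ at $\bar\theta$. Thus $\beta/k\le\tilde R_{kt}$, and Lemma 1 gives the first inequality.

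From $n$ observations one can simulate $\mathcal P_n$ conditioned on the event $N_n\le n$, which has probability at least $1/2$. Thus $R_n\le2\tilde R_n$.

Next, split the sample of $\mathcal P_n$ at random into $m$ groups. Keep one member of each nonempty group, and for each empty group draw an observation from a fixed $f_{\theta_0}$. The result is a sample of size $m$ at $\theta_0+s(\theta-\theta_0)$, where $s=1-e^{-n/m}$. Replacing an estimate $\hat T$ based on it by $T_{\theta_0}+(\hat T-T_{\theta_0})/s$ proves (5).

The case $m=n$, $q=2$ completes (4) for sampling models. In white noise, $\tilde R_n=R_n$. ∎

## III. Mean Integrated Square Error

For two models $\mathcal P$ and $\mathcal Q$ on $\Theta$, of either kind, define
$$A_n=\sup_{\theta,\theta'}\frac{1+n\,d_{\mathcal Q}^2(\theta,\theta')}{1+n\,d_{\mathcal P}^2(\theta,\theta')}\ \ge1 .$$

**THEOREM 1.** *Let $\Theta$ be convex and $A_n<\infty$. For every bounded affine map $T$ into a separable Hilbert space,*
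$$R_n(\mathcal P)\le CA_nR_n(\mathcal Q). \tag{6}$$
*Conversely, for every $A<A_n$ there are a segment in $\Theta$ and a real affine function on it for which $R_n(\mathcal P)\ge AR_n(\mathcal Q)/48$. The function can be taken nonconstant unless $\Theta$ is a point.*

*Proof.* Write $A=A_n$ and fix $K>A\tilde R_n(\mathcal Q)$. By (4), for $0<\varepsilon\le1$,
$$\tilde R_{\varepsilon n/A}(\mathcal Q)\le\lceil A/\varepsilon\rceil\,\tilde R_n(\mathcal Q)<2K/\varepsilon . \tag{7}$$
Fix a finite set $S\subset\Theta$ and a prior $\pi$ on it.

*Step 1: binary questions.* We have $d_{\mathcal Q}^2\le A(d_{\mathcal P}^2+1/n)$ and $H_B(w)\le w(S)/2$. Therefore (2) gives, for every $B\subset S$,
$$\mathcal P_\delta H_B(w)\le\mathcal Q_{\delta/A}H_B(w)+\Big(\frac\delta{4n}+O(\delta^{3/2})\Big)w(S).$$
Apply Lemma 2 with $\delta=\varepsilon n/m$ and let $m\to\infty$. Since $\mathcal EH_B\le H_B$ for every experiment,
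$$\mathcal P_nH_B(\pi)\le\mathcal P_{\varepsilon n}H_B(\pi)\le\mathcal Q_{\varepsilon n/A}H_B(\pi)+\varepsilon/4. \tag{8}$$

Draw $\theta$ from $\pi$, observe $\mathcal P_n$, and draw $\theta'$ from the posterior. Let $\hat T$ be an estimate in $\mathcal Q_{\varepsilon n/A}$ with risk at most $2K/\varepsilon$, as provided by (7). Projecting if necessary, we may suppose that it takes values in the span $F$ of $T(S)$.

Let $\sigma:F\to\{0,1\}$ be measurable, and take $B=\{\theta\in S:\sigma(T_\theta)=1\}$. If $u$ is the posterior probability of $B$ in $\mathcal P_n$, then
$$P\{\sigma(T_\theta)\ne\sigma(T_{\theta'})\}=2E\,u(1-u)\le E\sqrt{u(1-u)}=\mathcal P_nH_B(\pi).$$
If $u'$ is its posterior probability in $\mathcal Q_{\varepsilon n/A}$, then
$$\mathcal Q_{\varepsilon n/A}H_B(\pi)\le\big(E\min(u',1-u')\big)^{1/2}\le P\{\sigma(\hat T)\ne\sigma(T_\theta)\}^{1/2}.$$
Combining these with (8),
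$$P\{\sigma(T_\theta)\ne\sigma(T_{\theta'})\}\le P\{\sigma(\hat T)\ne\sigma(T_\theta)\}^{1/2}+\varepsilon/4. \tag{9}$$

*Step 2: a random question.* We use random slabs, as in the hashing scheme of Datar et al. [4]. Let $\xi$ be standard normal in $F$, let $U$ be uniform on $[0,1]$, both independent of everything else, and for $\ell>0$ put
$$\sigma(y)=\lfloor\langle\xi,y\rangle/\ell+U\rfloor \pmod 2 .$$
For fixed $y,y'$, with $Z$ standard normal,
$$P\{\sigma(y)\ne\sigma(y')\}=E\operatorname{dist}\big(Z\|y-y'\|/\ell,\ 2\mathbb Z\big).$$
This is at most $\|y-y'\|/\ell$. Since $\operatorname{dist}(x,2\mathbb Z)\ge(1-\cos\pi x)/\pi$, it is at least $0.3$ when $\|y-y'\|\ge\ell$.

Averaging (9) over $\sigma$ and using Jensen's inequality, we get
$$0.3\,P\{\|T_\theta-T_{\theta'}\|\ge\ell\}\le\Big(\frac{2K}{\varepsilon\ell^2}\Big)^{1/4}+\frac\varepsilon4 .$$
The left side does not involve $\varepsilon$. For $\ell^2\ge K$ choose $\varepsilon=(K/\ell^2)^{1/5}$. Then
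$$P\{\|T_\theta-T_{\theta'}\|\ge\ell\}\le5(K/\ell^2)^{1/5}.$$
As $1/3<2/5$, integration gives
$$E\|T_\theta-T_{\theta'}\|^{1/3}\le CK^{1/6}. \tag{10}$$

*Step 3: the second moment.* The variable $T_{\theta'}$ is a randomized estimate in $\mathcal P_n$, and (10) holds for every prior on $S$. The risk vectors of randomized estimates form a convex subset of $R^S$. By separation, there is a randomized estimate $Y$ with
$$E_\theta\|Y-T_\theta\|^{1/3}\le CK^{1/6}\qquad\text{for all }\theta\in S.$$

From $\mathcal P_{13n}$ form thirteen independent copies of $Y$. Following Nemirovski and Yudin [14], select the copy for which the smallest ball centred at it and containing seven copies has the least radius.

Let $\rho$ be the seventh smallest of the thirteen errors. The selected ball has radius at most $2\rho$ and contains a copy with error at most $\rho$. Hence the selected copy has error at most $3\rho$. Moreover,
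$$P_\theta\{\rho>\ell\}\le\binom{13}{7}\big(CK^{1/6}\ell^{-1/3}\big)^7 .$$
As $7/3>2$, we obtain $E_\theta\rho^2\le CK$.

This holds for every finite $S$, so $\tilde R_{13n}(\mathcal P)\le CK$ by Lemma 1. Now (6) follows from (4).

*Step 4: the converse.* Take two distinct points of $\Theta$ and parametrize the segment between them by $s\in[-1,1]$. In either model $f_s=f_0+s\Delta$. Put $J=\int\Delta^2/f_0$ in a sampling model and $J=|\Delta|^2$ in white noise. Then
$$\tfrac12d^2(-1,1)\le J\le d^2(-1,1),\qquad d^2(-s,s)\le2s^2J\quad(0\le s\le\tfrac12).$$
Let $\alpha^2=1/(4(1+nJ_{\mathcal P}))$, and consider estimating $T_s=s$ on $[-\alpha,\alpha]$.

In $\mathcal P$ we have $nd^2(-\alpha,\alpha)\le1/2$, so the densities $p_\pm$ of the data at $\pm\alpha$ satisfy $\int\sqrt{p_+p_-}\ge3/4$. The uniform prior on $\pm\alpha$ gives
$$R_n(\mathcal P)\ge2\alpha^2\int\frac{p_+p_-}{p_++p_-}\ge\alpha^2\Big(\int\sqrt{p_+p_-}\Big)^2\ge\frac1{8(1+nJ_{\mathcal P})}. \tag{11}$$

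In $\mathcal Q$ the zero estimate has risk at most $1/4$. If $J_{\mathcal Q}>0$, there is also an unbiased estimate with variance at most $2/(nJ_{\mathcal Q})$. It is the sample mean of $\Delta/(f_0J_{\mathcal Q})$ in a sampling model, and the least squares estimate in white noise. Hence $R_n(\mathcal Q)\le3/(1+nJ_{\mathcal Q})$. Together with (11) and the bounds on $J$, this proves the converse. ∎

For real $T$, a bound of the form (6) can be read off from the modulus theorems of [5, 8, 18]. Those theorems treat each coordinate of $T$ at its own least favourable pair, and summing over coordinates loses a factor that depends on the dimension. Theorem 1 has no such factor.

*Remark 1.* Convexity cannot be dropped. Let $\mathcal P$ consist of the densities $1+x_i$, $i\le M$, with respect to the uniform law on $\{-1,1\}^M$. Let $\mathcal Q$ consist of the uniform laws on the sets $\{0,i\}$. Every pair has $d^2=1$ in both families. If $T_i$ is the $i$th unit vector, then $R_n(\mathcal Q)\le2^{-n}$. In $\mathcal P$, the uniform prior has a posterior that is uniform on about $M2^{-n}$ indices, so $R_n(\mathcal P)\to1$ as $M\to\infty$.

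*Remark 2.* Theorem 1 covers problems whose risk is far larger than local entropy suggests. An example is the erasure model of Dvir et al. [6]. Let $\Theta$ be the set of probability vectors on $\{0,1\}^N$, where $N=2^n$, and let $T_\theta=\theta\in\ell_2$. An observation is a string drawn from $\theta$, with each bit erased independently with probability $1/2$. Under the uniform prior on point masses, some bit is never seen with probability at least $1-1/e$. Hence $R_n\ge0.3$.

On the other hand, for every integer $k\ge1$ and every $\theta_0$, the set
$$\Theta_k=\Big\{\theta:\int f_\theta\log(f_\theta/f_{\theta_0})\le k/n\Big\}$$
can be covered by $2^k$ balls of radius $2n^{-1/8}$. The local packing form of Fano's inequality therefore gives a lower bound of order at most $n^{-1/4}$.

To verify the covering, note that $\theta(x)$ is the expectation of $(-1)^j$, where $j$ counts the visible disagreements with $x$. For $k\le\sqrt n$, Pinsker's inequality gives $\|\theta-\theta_0\|_\infty\le\sqrt2\,n^{-1/4}$, and one ball suffices.

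For $k>\sqrt n$ put $\eta=3n^{-1/4}$; we may suppose $\eta<1$. Let $X$ be the set of strings having mass at least $\eta$ under some $\theta\in\Theta_k$. Let $I$ be the random set of visible positions, and let $\theta_0^I$ be the corresponding marginal of $\theta_0$. Each $x\in X$ satisfies
$$k/n\ge\eta\,E\log\big(1/\theta_0^I(x_I)\big)-\log2 .$$
Averaging over $X$ and using Shearer's entropy inequality gives $\log|X|\le2(k/n+1)/\eta$. Rounding all masses down to multiples of $\eta$ now produces at most $(|X|+1)^{1/\eta}\le2^k$ vectors, with error at most $\sqrt\eta$ in $\ell_2$.

When the distances are comparable at all scales, much more is true.

**THEOREM 2.** *Let $\mathcal P$ and $\mathcal Q$ be sampling models with $d_{\mathcal Q}\le d_{\mathcal P}$ on the convex set $\Theta$. Let $T$ be any bounded map from a subset $\Theta'$ into a separable Hilbert space. For every estimate $\hat T$ based on $n$ observations from $\mathcal Q$, there is an estimate $T^*$ based on $n$ observations from $\mathcal P$ such that*
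$$E_\theta\|T^*-T_\theta\|^2\le E_\theta\|\hat T-T_\theta\|^2\qquad\text{for all }\theta\in\Theta'.$$

*Proof.* Let $S\subset\Theta'$ be finite. Each vector $v_i$ in (1) has sum zero and is bounded by a multiple of $w$. Thus $w+\eta v_i$ is a probability vector for small $\eta$, and by dominated convergence
$$I_w(v_i)=\lim_{\eta\to0}\frac4{\eta^2}\int\big(\sqrt{f_{w+\eta v_i}}-\sqrt{f_w}\big)^2 .$$
Both mixtures belong to the model, so $I_w(v_i)$ is at least as large in $\mathcal P$ as in $\mathcal Q$. By (1), one observation from $\mathcal P$ leaves no greater Bayes risk than one from $\mathcal Q$, for every prior on $S$. Lemma 2 extends this to $n$ observations. Apply Lemma 1 with $r$ equal to the risk function of $\hat T$. ∎

Theorem 2 is a statistical form of known facts about the "less noisy" order of Körner and Marton [9]. For finite alphabets, Makur and Polyanskiy [11] characterized that order by $\chi^2$-divergence, and Makur and Zheng [12] by a family of divergences that includes squared Hellinger distance. The order is preserved under products; see Polyanskiy and Wu [17]. These results use arbitrarily small distances, on which the hypothesis of Theorem 1 places no restriction.

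## IV. Comparison with White Noise

Let $\mathcal F$ be a class of densities, and let $g\ge0$ satisfy $\int f^2/g<\infty$ for all $f\in\mathcal F$. Denote by $\mathcal G(g)$ the white noise model with $|f|^2=\int f^2/g$. In $\mathcal G_t(g)$, each integral $\int\phi f$ is observed with a Gaussian error of variance $t^{-1}\int\phi^2g$.

The rate in [7] rests on bounding the variance of an empirical coefficient by $n^{-1}\int(h_k^{(p)})^2f$, where $h_k$ is the $k$th Hermite function. If $f\le g$, this is at most the variance of the same coefficient in $\mathcal G_n(g)$. The next theorem extends that comparison from linear estimates to all estimates, and supplies a converse.

**THEOREM 3.** *Let $T$ be any bounded map of $\mathcal F$ into a separable Hilbert space. The class need not be convex.*

*(i) Suppose $f\le g$ for all $f\in\mathcal F$. For every estimate $Y$ in $\mathcal G_t(g)$ there is an estimate $\hat T$ based on $n$ observations such that, for all $f\in\mathcal F$,*
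$$E_f\|\hat T-T_f\|^2\le E_f\|Y-T_f\|^2\big/P\{N_t\le n\}.$$

*(ii) Suppose $f\ge g$ for all $f\in\mathcal F$, and let $\gamma=\int g$. For every estimate $\hat T$ based on $n$ observations there is an estimate $Y$ in $\mathcal G_t(g)$ such that, for all $f\in\mathcal F$,*
$$E_f\|Y-T_f\|^2\le\big(1+\gamma^{-n}e^{-(1-\gamma)t}\big)E_f\|\hat T-T_f\|^2 .$$

*The factors are at most 2 for $t=n$ in (i) and for $t=n/\gamma$ in (ii).*

*Proof.* Fix a finitely supported prior. Let $\beta_k$ be its Bayes risk from $k$ observations, and let $\beta$ be its Bayes risk in $\mathcal G_t(g)$.

In case (i), every mixture satisfies $f_w\le g$, so $\int f_v^2/f_w\ge\int f_v^2/g$ for the vectors $v=v_i$. Use (3) and Lemma 2 with $\delta=t/m$, and let $m\to\infty$. This gives $E\beta_{N_t}\le\beta$. Since $\beta_k$ is nonincreasing, $\beta_nP\{N_t\le n\}\le\beta$.

In case (ii), the same argument gives $\beta\le E\beta_{N_t}$. The function $V$ is homogeneous and nondecreasing in each coordinate, so
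$$\int V\big((w_\theta f_\theta(x))_\theta\big)\ge V(w)\int g .$$
Therefore $\beta_{k+1}\ge\gamma\beta_k$, and $\beta_k\le(1+\gamma^{k-n})\beta_n$ for all $k$. Taking expectations,
$$\beta\le\big(1+\gamma^{-n}e^{-(1-\gamma)t}\big)\beta_n .$$

Lemma 1 completes both cases. The last assertion follows from $P\{N_n\le n\}\ge1/2$ and $1/\gamma\le e^{1/\gamma-1}$. ∎

Whole risk functions are transferred. Thus, for densities bounded above and below, rates for derivatives, rates for bounded nonlinear functionals, and costs of adaptation all carry over, with the stated changes of constants.

Localization gives the exact asymptotic constant. For $g\in\mathcal F$, let
$$\mathcal F(g,\varepsilon)=\{f\in\mathcal F:|f-g|\le\varepsilon g\}.$$
Let $G_n(\varepsilon)$ be the supremum, over $g\in\mathcal F$, of the minimax risk on $\mathcal F(g,\varepsilon)$ in $\mathcal G_n(g)$. Let $R_n$ be the minimax risk on $\mathcal F$ from $n$ observations.

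**THEOREM 4.** *Let $\mathcal F$ be a convex class of positive densities, compact in the metric $\sup|\log(f/f')|$. Let $T$ be a bounded nonconstant affine map into a separable Hilbert space. For $0<\varepsilon<1/2$,*
$$\frac{(1-\varepsilon)^2}{1+\varepsilon}\le\liminf_{n\to\infty}\frac{R_n}{G_n(\varepsilon)}\le\limsup_{n\to\infty}\frac{R_n}{G_n(\varepsilon)}\le\frac{1+\varepsilon}{1-2\varepsilon}.$$

*Proof.* We use two facts about white noise. First, $\mathcal G_t(ag)=\mathcal G_{t/a}(g)$ for $a>0$. Second, on a convex class the minimax risk at size $st$, $0<s\le1$, is at most $1/s$ times that at size $t$. The latter follows by contracting the class about one of its points by the factor $\sqrt s$.

Apply Theorem 3(ii) to $\mathcal F(g,\varepsilon)$, with lower bound $(1-\varepsilon)g$ and $t=(1+\varepsilon)n/(1-\varepsilon)$. The factor there is at most $1+e^{-\varepsilon^2n}$. The two facts give
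$$\frac{(1-\varepsilon)^2}{1+\varepsilon}\,G_n(\varepsilon)\le(1+e^{-\varepsilon^2n})R_n .$$

For the upper bound, compactness provides $\eta>0$ such that $f,g\in\mathcal F$ and $\int|f-g|\le\eta$ imply $f\in\mathcal F(g,\varepsilon)$. Using the first $\lfloor\varepsilon n\rfloor$ observations, choose $\hat g$ from a finite $\eta/6$-net of $\mathcal F$ in $L_1$ by the minimum distance rule of Yatracos [21]. Its error is at most $\eta/2$ plus four times the largest deviation of the empirical measure on a fixed finite family of sets. Hence $f\in\mathcal F(\hat g,\varepsilon)$ outside an event whose probability is exponentially small, uniformly in $f$.

Apply Theorem 3(i) to the remaining observations on $\mathcal F(\hat g,\varepsilon)$, with upper bound $(1+\varepsilon)\hat g$ and $t=(1-2\varepsilon)n$. The estimates may be taken uniformly bounded. Thus, for some $\kappa>0$,
$$R_n\le(1+o(1))\frac{1+\varepsilon}{1-2\varepsilon}\,G_n(\varepsilon)+O(e^{-\kappa n}).$$
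By (11), $nR_n$ is bounded away from zero, so the last term is $o(R_n)$. ∎

Theorem 4 applies to every uniformly closed, convex, equicontinuous class on a cube that is bounded away from zero. The dimension and the modulus of continuity are arbitrary. Nussbaum's equivalence [16] covers all bounded losses, but requires a Hölder exponent above $1/2$ on an interval, and Brown and Zhang [2] showed that it fails at $1/2$. For quadratic loss, Theorems 3 and 4 have no such threshold.

## V. Mean Error in $L_q$

Let $R_n^{(q)}$ be the minimax risk for the loss $\|\cdot\|_q^q$.

**THEOREM 5.** *Let $\mathcal P$ and $\mathcal Q$ be sampling models on a convex set, with $d_{\mathcal Q}^2\le Ad_{\mathcal P}^2$ and $A\ge1$. Let $T$ be a bounded affine map into a separable space $L_q$ over a $\sigma$-finite measure, $1\le q<\infty$. If $q=1$, assume that its range is totally bounded. Then*
$$R_n^{(q)}(\mathcal P)\le C_qA^qR_n^{(q)}(\mathcal Q),$$
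*where $C_q$ depends only on $q$.*

*Proof.* Let $\mathcal Q'$ be obtained from $\mathcal Q$ by erasing each observation with probability $1-1/A$. Then $d_{\mathcal Q'}\le d_{\mathcal P}$. Replacing erasures by observations at a fixed $\theta_0$, as in Lemma 4, gives
$$R_n^{(q)}(\mathcal Q')\le A^qR_n^{(q)}(\mathcal Q).$$

First let $\tau$ be a real function on a finite set $S$. Let $\hat\tau$ be an estimate from $n$ observations of $\mathcal Q'$, and put $\rho(\theta)=E_\theta|\hat\tau-\tau_\theta|$. The map $\Phi(s)=1_{(-\infty,s]}-1_{(-\infty,0]}$ into $L_2(R)$ satisfies $\|\Phi(s)-\Phi(s')\|^2=|s-s'|$.

Apply Theorem 2 to $\Phi(\hat\tau)$, and round the result to the nearest point of $\Phi(\tau(S))$. This yields an estimate from $n$ observations of $\mathcal P$ with mean absolute error at most $4\rho(\theta)$.

Let $j=\lfloor q\rfloor+1$ and $k=2j-1$. The median of $k$ independent copies has error exceeding $s$ with probability at most $\binom kj(4\rho(\theta)/s)^j$. Since $j>q$, its mean $q$th power error is at most
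$$C_q\rho(\theta)^q\le C_qE_\theta|\hat\tau-\tau_\theta|^q .$$

For a finitely supported prior, the Bayes risk of $T$ is the integral over $x$ of the Bayes risks of the real functions $T_\theta(x)$. Indeed, the smallest pointwise Bayes estimate is jointly measurable and bounded by $\max_{\theta\in S}|T_\theta(x)|$. Hence every such Bayes risk from $kn$ observations of $\mathcal P$ is at most $C_qR_n^{(q)}(\mathcal Q')$.

For $q>1$, Lemma 1 gives the same bound for $R_{kn}^{(q)}(\mathcal P)$. For $q=1$, round $T$ and the Bayes estimates to a finite $\eta$-net of the range, apply Lemma 1 in the span of the net, and let $\eta\to0$. This costs a factor 2. Finally, use (5) with $m=kn$. ∎

We do not know whether Theorem 1 or Theorem 5 has an analogue for the uniform norm.

## VI. Multidimensional Generalization

None of the preceding results depends on the dimension of the observations. In high dimension, however, two-sided bounds on the density are restrictive. Theorem 1 allows them to be replaced by a comparison of distances.

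**THEOREM 6.** *Let $\mathcal P$ be the sampling model of a convex class $\mathcal F$. Let $g\in\mathcal F$ satisfy $\int f^2/g<\infty$ for all $f\in\mathcal F$, and let $T$ be a bounded affine map into a separable Hilbert space. Then*
$$R_n(\mathcal G(g))\le CR_n(\mathcal P).$$
*If, moreover, $A\ge1$ and*
$$\int\frac{(f-f')^2}{g}\le A\Big(d_{\mathcal P}^2(f,f')+\frac1n\Big)\qquad\text{for all }f,f'\in\mathcal F, \tag{12}$$
*then*
$$R_n(\mathcal P)\le CAR_n(\mathcal G(g)).$$
*Condition (12) holds with $A=4\cdot9^D$ if $g$ is the standard normal density in any dimension and each $f/g$ is a series of Hermite polynomials of total degree at most $D$.*

*Proof.* Let $\mathcal Q$ be the sampling model $f\mapsto(f+g)/2$. Its densities lie in $\mathcal F$ and $T$ is affine, so $R_n(\mathcal Q)\le4R_n(\mathcal P)$. They are at least $g/2$, so
$$d_{\mathcal Q}^2(f,f')\le\frac18\int\frac{(f-f')^2}{g}\le d_{\mathcal G(g)}^2(f,f').$$
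Theorem 1 gives the first inequality. Under (12), the second is Theorem 1 with $A_n\le2A$.

In the last case, $u=(f-f')/g$ is a polynomial of degree at most $D$. For norms taken under the normal law, Nelson's inequality [13] gives $\|u\|_4\le3^{D/2}\|u\|_2$. Hölder's inequality then gives $\|u\|_2\le3^D\|u\|_1$. Finally,
$$\|u\|_1=\int|f-f'|\le2d_{\mathcal P}(f,f'). \qquad∎$$

For these Hermite classes the likelihood ratios may be unbounded and the dimension may grow arbitrarily with $n$. Up to a constant depending only on $D$, the minimax risk is nevertheless the same as if each normalized Hermite coefficient were observed with an independent $N(0,1/n)$ error. When $T$ is the coefficient vector itself, the order of that Gaussian risk is given by the local entropy equation of Neykov [15].
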